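# Computational Limits on Tuning a Ridge Estimator with Many Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimality theorems for ridge estimators with several penalties concern the global minimizer of a tuning criterion. We ask whether an efficient algorithm can deliver the same guarantee when the number $q$ of regressors grows. Let $\kappa$ bound the condition number of $X'X$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\kappa>1$, each polynomial-time rule for choosing one penalty per regressor misses the minima of the Mallows and cross-validation criteria by order $q$ on some sequence of Gaussian regression models, with probability tending to one. For penalties shared within groups, we give a class of models on which the Mallows minimizer is asymptotically optimal but no polynomial-time choice of penalties is. The worst-case loss ratio of every such choice grows at least like $\log\kappa$. Approximating the minimum of the all-subset Mallows averaging criterion is also NP-hard for every $\kappa>1$. Marginal likelihood tuning with a given error variance has a different threshold: it is a convex problem after a change of variables when $\kappa\le2$, and it is NP-hard for every $\kappa>2$.

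## 1 Introduction

Ullah, Wan, Wang, Zhang and Zou (2014) obtained the semiparametric (SP) estimator $(X'X+D)^{-1}X'Y$ by smoothing the distribution of the regressors with a kernel. The matrix $D$ is diagonal, with one window-width for each regressor. They showed that after orthogonalization this estimator, like the generalized ridge estimator of Hoerl and Kennard (1970), is a model average. For the original regressors they proposed minimizing an unbiased estimator of risk over $D$, and they studied the asymptotic optimality of the minimizer when the number of regressors is fixed. Guarantees of this type go back to Li (1986) and are the standard justification for both ridge tuning and model averaging (Hansen (2007); Beran (2014); Peng (2025)).

These guarantees require the global minimum. In the orthogonal model it is available in closed form or by a fast search (Ohishi, Yanagihara and Fujikoshi (2020)). Otherwise one uses a local optimizer (Gu and Wahba (1991); Wood (2011)). For a single penalty there are positive results. Stephenson, Frangella, Udell and Broderick (2021) gave conditions, including a nearly flat spectrum of $X'X$, under which leave-one-out cross-validation is quasiconvex, and Sharma (2026) showed that validation loss can be minimized in polynomial time. One might therefore expect many penalties to be manageable as well, at least for nearly orthogonal regressors and data that follow the model.

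The objective of this paper is to show that this expectation is false under standard complexity assumptions, and to locate the boundary of what can be computed. There are three findings.

First, for any bound $\kappa>1$ on the condition number, there are designs on which the SP tuning criteria are hard to minimize even approximately. This holds with high probability for data drawn from the Gaussian model.

Second, the obstacle applies to every method of choosing penalties. When $G$ groups of regressors each share a penalty, we exhibit a class of models on which the Mallows minimizer is asymptotically optimal whenever $G=o(q)$. No polynomial-time rule is asymptotically optimal throughout this class, even if $G$ is at most a small power of $q$. Under a stronger complexity hypothesis this remains true for $G\le(\log q)^{1+\zeta}$ with any $\zeta>0$, while grid search succeeds for $G=o(\log q)$.

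Third, Mallows tuning, all-subset Mallows averaging and marginal likelihood tuning coincide in the orthogonal model but have different computational thresholds. The first two are hard for every $\kappa>1$. The third, with a given error variance, is tractable for $\kappa\le2$ and NP-hard for every $\kappa>2$.

The closest hardness results that we know concern variable selection (Natarajan (1995); Zhang, Wainwright and Jordan (2014); Foster, Karloff and Thaler (2015)). They involve a sparsity requirement and singular or badly conditioned designs. Our problems have no sparsity requirement, and the design can be arbitrarily close to orthogonal.

Marginal likelihood tuning is also known as sparse Bayesian learning (Tipping (2001)). Faul and Tipping (2002) solved it one coordinate at a time, and Wipf and Rao (2004) related its noiseless limit to the sparsest representation. Zwiernik, Uhler and Richards (2017) studied a data-dependent region on which the likelihood of a linear covariance model is concave. Our convexity statement holds for all data and all penalties, under a condition on the design alone. The difference between the thresholds is in line with the observation of Reiss and Ogden (2009) that generalized cross-validation is more prone to multiple optima than restricted likelihood.

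Section 2 defines the criteria and the computational setting. Section 3 treats the selection of window-widths, and Section 4 treats asymptotic optimality. Section 5 gives the thresholds for model averaging and marginal likelihood. Section 6 concludes.

## 2 The Estimator and Its Tuning Criteria

### 2.1 The Model and the Criteria

Consider the model

$$Y=\mu+U,\qquad \mu=X\beta,\qquad U\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times q$ matrix of rank $q$. Write $Q=X'X$, and let $\operatorname{cond}(Q)$ be the ratio of its largest to its smallest eigenvalue. For $D=\operatorname{diag}(d_1,\dots,d_q)$ with $d_j\in[0,\infty]$, define

$$\tilde\beta(D)=(Q+D)^{-1}X'Y,\qquad P(D)=X(Q+D)^{-1}X'.\tag{2}$$

An infinite penalty is understood as a limit and deletes the regressor. In the SP estimator $d_j$ is proportional to the square of the $j$-th window-width, so selecting window-widths is the same as selecting $D$. The loss and risk are $L(D)=\|P(D)Y-\mu\|^2$ and $R(D)=\mathrm E\,L(D)$.

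Let $\hat\beta$ be the least squares estimator and $\hat\sigma^2=\|Y-X\hat\beta\|^2/(n-q)$. With $P=P(D)$, we consider

$$\begin{aligned}
C_1(D)&=\|Y-PY\|^2+2\hat\sigma^2\operatorname{tr}P,\\
C_2(D)&=\|\tilde\beta(D)-\hat\beta\|^2+2\hat\sigma^2\operatorname{tr}(Q+D)^{-1},\\
C_3(D)&=\|Y-PY\|^2/(1-n^{-1}\operatorname{tr}P)^2,\\
C_4(D)&=\textstyle\sum_i (Y-PY)_i^2/(1-P_{ii})^2 .
\end{aligned}\tag{3}$$

The Mallows criterion $C_1$ and the coefficient risk criterion $C_2$ are the two used by Ullah et al. (2014). The other two are generalized and leave-one-out cross-validation.

Below, $\mathbf 1$ is a vector of ones, $\circ$ is the entrywise product, and matrix norms are operator norms.

### 2.2 Polynomial-Time Rules

A *polynomial-time rule* is a possibly randomized algorithm that returns a matrix $\hat D$ with rational or infinite entries, in time polynomial in the length of its input. The input consists of a rational $X$, any grouping of the regressors, and $Y$ rounded to polynomially many binary digits. Gaussian data at this precision can be simulated in polynomial time with a total variation error tending to zero. Our lower bounds remain valid if the rule is also told $\beta$ and $\sigma^2$.

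For a graph on $k$ vertices with edge set $\mathcal E$, put

$$\operatorname{cut}(\pi)=\sum_{\{i,j\}\in\mathcal E}(\pi_i-\pi_j)^2,\qquad \mathrm{mc}=\max_{\pi\in[0,1]^k}\operatorname{cut}(\pi).$$

By convexity the maximum is attained on $\{0,1\}^k$, so $\mathrm{mc}$ is the size of a maximum cut. We use the following known result (Berman and Karpinski (1999); Alimonti and Kann (2000)).

**(MC)** There is $\eta>0$ such that computing $\mathrm{mc}$ to within $\eta k$, on graphs of maximum degree three, is NP-hard.

The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that NP-hard problems have no randomized polynomial-time algorithms. Under it, every randomized polynomial-time procedure that maps such a graph to a vector $\hat\pi\in[0,1]^k$ satisfies

$$\Pr\{\operatorname{cut}(\hat\pi)\ge \mathrm{mc}-\eta k\}\to0\quad\text{along some sequence of graphs with }k\to\infty.\tag{4}$$

Otherwise the probability would be bounded away from zero on all large graphs. Since $\operatorname{cut}(\hat\pi)\le\mathrm{mc}$ always, the best of a constant number of runs would then solve the problem in (MC) with probability at least $2/3$.

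One part of Theorem 2 uses a stronger hypothesis.

**(H)** For no $a<1$ can the problem in (MC) be solved with probability $2/3$ in time $\exp(O(k^a))$.

For small $\eta$, this follows from the randomized exponential time hypothesis (Impagliazzo and Paturi (2001)) through the PCP theorem of Dinur (2007). We use it only in the form stated. Under (H), the same argument gives (4) for procedures running in time $\exp(O(k^a))$ with $a<1$.

## 3 Selection of Window-Widths by Risk Estimation and Cross-Validation

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\kappa>1$ there are constants $c,B>0$ and an integer $\Lambda\ge4$ with the following property. For every polynomial-time rule $\hat D$ there is a sequence of models (1) with $q\to\infty$, $n=\Lambda q$, $\sigma^2=1$, $\mu'\mu\le Bq$ and all eigenvalues of $Q$ in $[\kappa^{-1/2},\kappa^{1/2}]$, along which*

$$\Pr\Big\{C_\nu(\hat D)\le\inf_D C_\nu(D)+cq\Big\}\to0,\qquad \nu=1,2,3,4.\tag{5}$$

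The order $q$ is the largest possible for $C_1$, because $D=0$ is always within $2\hat\sigma^2q$ of the minimum.

### 3.1 A Nearly Orthogonal Design

Fix a graph of maximum degree three. We choose five constants in the following order:

1. a sufficiently small rational $\delta\in(0,1)$, depending only on $\eta$;
2. a rational $\rho\in(0,\delta/8]$ with $(1\pm4\rho)^2\in[\kappa^{-1/2},\kappa^{1/2}]$;
3. an integer $M\ge\rho^{-4}\delta^{-3}$ with $\mathrm E[u^2 1\{|u|>M/2\}]<M^{-2}$ for $u\sim N(0,1)$;
4. any perfect square $N$ such that $\alpha=\rho^2\delta\sqrt N/M$ is at least $2/(\rho\delta)$;
5. a sufficiently large perfect square $\Lambda$, depending on $\eta,\delta,\rho,M$ but not on $N$.

Throughout this section the constants in $O(\cdot)$ are absolute. In particular they do not depend on $D$ or on the graph.

Let $F_0$ be the $|\mathcal E|\times k$ incidence matrix of any orientation of the graph. Then $\|F_0\pi\|^2=\operatorname{cut}(\pi)$ and $\|F_0\|^2\le6$. Stack $F_0$, $-F_0$, $\delta I_k$ and zero rows to form a $4k\times k$ matrix $F$. Let $m=4kN$, and let $E$ be the $m\times k$ matrix obtained by repeating each row of $N^{-1/2}F$ exactly $N$ times. The rows of $E$ thus fall into $4k$ blocks of size $N$, and

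$$\|E\|\le4,\qquad E'\mathbf 1=\delta\sqrt N\,\mathbf 1,\qquad \|E\pi\|^2=2\operatorname{cut}(\pi)+\delta^2\|\pi\|^2.\tag{6}$$

Set $q=m+k$, and define $X_0$ and $\beta$ by

$$X_0=\begin{pmatrix}I_m&\rho E\\0&I_k\end{pmatrix},\qquad X_0\beta=\begin{pmatrix}M\mathbf 1\\-(\alpha/\rho)\mathbf 1\end{pmatrix}.\tag{7}$$

The design $X$ consists of $\Lambda$ stacked copies of $\Lambda^{-1/2}X_0$, and $\sigma^2=1$. All entries are rational and $Q=X_0'X_0$. Since $\|X_0-I\|\le4\rho$, the eigenvalues of $Q$ lie in the required interval. Also $\mu'\mu\le(M^2+1)q$.

Let $\bar Y$ be $\Lambda^{-1/2}$ times the sum of the $\Lambda$ subvectors of $Y$. Then $X'Y=X_0'\bar Y$, and $\bar Y=(y',z')'$ with

$$y=M\mathbf 1+u,\qquad z=-(\alpha/\rho)\mathbf 1+v,$$

where $u$ and $v$ are independent standard normal vectors. Put $s=\sqrt m/M$, so that $\alpha^2k=\rho^4\delta^2s^2/4$. By the law of large numbers, the event

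$$\Omega=\Big\{\|u\|\le2Ms,\quad \sum_j u_j^2\,1\{|u_j|>M/2\}\le s^2,\quad \|v\|\le2\sqrt k\Big\}$$

has probability tending to one as $k\to\infty$. On $\Omega$ we have $\|v\|\le\rho\delta\alpha\sqrt k$.

### 3.2 Expansion of the Criteria

We first study

$$C_1^0(D)=\|\bar Y-X_0\tilde\beta\|^2+2\operatorname{tr}P,\qquad C_2^0(D)=\|\tilde\beta-\hat\beta\|^2+2\operatorname{tr}(Q+D)^{-1}.$$

Describe $D$ by the vectors $a\in[0,1]^m$ and $\pi=\pi(D)\in[0,1]^k$, where

$$a_j=\frac{d_j}{1+d_j},\qquad \pi_i=\frac1{1+d_{m+i}}.$$

The next lemma shows that a nearly optimal $D$ must encode a nearly maximum cut in its last $k$ penalties.

**Lemma 1.** *Let $c=\eta\rho^4\delta^2/(15M^2)$. For $\nu=1,2$ there is a nonrandom $D_\nu^*$, constant on each of the $4k$ blocks, such that on $\Omega$, for every $D$,*

$$\operatorname{cut}(\pi(D))<\mathrm{mc}-\eta k\quad\Longrightarrow\quad C_\nu^0(D)\ge C_\nu^0(D_\nu^*)+3cq.\tag{8}$$

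*Moreover, $C_1^0(D)\ge3q/2$ on $\Omega$ for every $D$.*

**Proof of Lemma 1.** Let $\gamma$ consist of the last $k$ entries of $\tilde\beta$, and write the residual $\bar Y-X_0\tilde\beta$ as $(r',(z-\gamma)')'$. Put $x=r-M^{-1}\mathbf 1$. The normal equations $X_0'(\bar Y-X_0\tilde\beta)=D\tilde\beta$ give

$$r=a\circ(y-\rho E\gamma),\qquad \gamma=\pi\circ(z+\rho E'r)=\pi\circ(\rho E'x+v).\tag{9}$$

The last equality uses $\rho M^{-1}E'\mathbf 1=(\alpha/\rho)\mathbf 1$. By continuity, (9) also holds for infinite penalties.

We measure errors by $H=\|x\|^2+\alpha^2k$ and $J=\|x\|+s$. The choices of $M$ and $N$ give

$$\sqrt H\le J,\qquad J^2/M\le8\delta H,\qquad k\le\delta H.\tag{10}$$

From (9) and the bound on $\|v\|$,

$$\|\gamma\|=O(\rho\sqrt H),\qquad (\alpha/\rho)\mathbf 1'\gamma=\alpha x'E\pi+O(\delta H).\tag{11}$$

Consider next the traces. By the partitioned inverse formula,

$$(Q+D)^{-1}=\operatorname{diag}(\mathbf 1-a,\,0)+\Psi,$$

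where $\Psi$ has rank at most $k$ and $0\preceq\Psi\preceq Q^{-1}\preceq4I$. Hence both $\operatorname{tr}P$ and $\operatorname{tr}(Q+D)^{-1}$ equal $m-\mathbf 1'a+O(k)$.

The first equation in (9) reads

$$Ma=r-a\circ(u-\rho E\gamma).\tag{12}$$

Splitting the coordinates according to whether $|u_j|\le M/2$ gives $\|a\circ u\|\le(M/2)\|a\|+s$. Since $\|r\|\le J$, equation (12) yields $\|a\|=O(J/M)$. Summing the entries of (12) then gives

$$\Big|\mathbf 1'a-\frac{\mathbf 1'r}{M}\Big|\le\frac{\|a\|(\|u\|+\rho\|E\gamma\|)}{M}=O(J^2/M)=O(\delta H).\tag{13}$$

Now $\|r\|^2-2M^{-1}\mathbf 1'r=\|x\|^2-s^2$. By (11),

$$\|z-\gamma\|^2=\|z\|^2+2\alpha x'E\pi+O(\delta H).$$

Combining these with (13) proves the case $\nu=1$ of

$$C_\nu^0(D)=c_\nu+\|x\|^2+2\nu\alpha\,x'E\pi+O(\delta H),\tag{14}$$

where $c_\nu$ does not depend on $D$ and $c_1=2m-s^2+\|z\|^2$.

For $\nu=2$, note that $\hat\beta-\tilde\beta=X_0^{-1}(\bar Y-X_0\tilde\beta)$ has components $r-\rho E(z-\gamma)$ and $z-\gamma$. Therefore

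$$C_2^0-C_1^0=-2(\alpha/\rho)\mathbf 1'(z-\gamma)-2\rho x'E(z-\gamma)+\rho^2\|E(z-\gamma)\|^2+O(k).$$

By (6), $\|E\mathbf 1\|=\delta\sqrt k$, so $\rho\|E(z-\gamma)\|=O(\delta\sqrt H)$. The last three terms are thus $O(\delta H)$. By (11), the first term equals $2\alpha x'E\pi+O(\delta H)$ plus a quantity free of $D$. This proves (14) for $\nu=2$.

For small $\delta$ we can absorb the term $O(\delta)\|x\|^2$ in (14) and complete the square. Using (6), we obtain for every $D$

$$C_\nu^0(D)\ge c_\nu-2\nu^2\alpha^2\operatorname{cut}(\pi)-O(\delta\alpha^2k).\tag{15}$$

In particular $C_1^0\ge2m-O(m/M^2)\ge3q/2$, because $m\ge4q/5$ and $M$ is large.

It remains to construct $D_\nu^*$. Let $\pi^*\in\{0,1\}^k$ be a maximum cut, and put

$$x^*=-\nu\alpha E\pi^*,\qquad a^*=M^{-1}(M^{-1}\mathbf 1+x^*).$$

Each entry of $x^*$ has modulus at most $2\alpha/\sqrt N\le1/M$. Thus $0\le a_j^*\le2/M^2$, and $(a^*,\pi^*)$ defines a matrix $D_\nu^*$ that is constant on blocks. For this matrix, (12) and (10) give

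$$\|x-x^*\|=\|a^*\circ(u-\rho E\gamma)\|=O(J/M)=O(\delta\sqrt H).$$

Since $\|x^*\|=O(\alpha\sqrt k)$, it follows for small $\delta$ that $H=O(\alpha^2k)$. Also $\|x\|^2+2\nu\alpha x'E\pi^*=\|x-x^*\|^2-\|x^*\|^2$. Hence (14) becomes

$$C_\nu^0(D_\nu^*)=c_\nu-2\nu^2\alpha^2\,\mathrm{mc}+O(\delta\alpha^2k).\tag{16}$$

Under the premise of (8), the difference between (15) and (16) is at least $(2\eta-O(\delta))\alpha^2k$. For small $\delta$ this is at least $\eta\alpha^2k\ge3cq$. ∎

### 3.3 The Four Criteria

**Proof of Theorem 1.** Fix $N$. Let $W_j$ be the sum of squared deviations from their mean of the $\Lambda$ observations that share row $j$ of $X_0$. The $W_j$ are independent $\chi^2_{\Lambda-1}$ variables. Put $W=\sum_jW_j$. Since $\hat\sigma^2=W/(n-q)\to1$ in probability,

$$C_1=W+C_1^0+o_p(q),\qquad C_2=C_2^0+o_p(q)\tag{17}$$

uniformly in $D$.

Let $e=\bar Y-X_0\tilde\beta$. Both $C_3$ and $C_4$ have the form

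$$\sum_j\frac{W_j+e_j^2}{(1-p_j/\Lambda)^{2}},\qquad p_j\in[0,1],\quad \sum_jp_j=\operatorname{tr}P.$$

For $C_3$ the $p_j$ are all equal, and for $C_4$ they are the diagonal entries of $X_0(Q+D)^{-1}X_0'$. Expanding the denominator gives, for $\nu=3,4$,

$$|C_\nu-W-C_1^0|\le2\sum_j|W_j/\Lambda-1|+O\big(W/\Lambda^2+\|e\|^2/\Lambda\big).$$

Here $\mathrm E|W_j/\Lambda-1|\le(2/\Lambda)^{1/2}$ and $\|e\|\le\|\bar Y\|$. With probability tending to one, the right side is therefore $O(\Lambda^{-1/2}+M^2/\Lambda)q$ for all $D$. Choose $\Lambda$ so that this is at most $cq/2$.

By (8), with probability tending to one, every $D$ that is within $cq$ of the infimum of any of the four criteria satisfies $\operatorname{cut}(\pi(D))\ge\mathrm{mc}-\eta k$.

Given a graph, we can construct the model, simulate $Y$, run the rule and return $\pi(\hat D)$ in polynomial time. Applying (4) to this procedure gives (5). ∎

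## 4 Asymptotic Optimality in Polynomial Time

Theorem 1 leaves open whether some other rule could choose good penalties without minimizing any of these criteria. We now rule this out in a setting where asymptotic optimality is statistically attainable.

Partition the regressors into $G$ given groups, and require $D$ to be constant within each group. In this section all rules and all infima respect this restriction. Let $\mathcal M(\kappa,B)$ be the class of grouped models (1) satisfying

$$\operatorname{cond}(Q)\le\kappa,\qquad n\ge2q,\qquad \mu'\mu\le Bq\sigma^2,\qquad \xi=\inf_DR(D)\ge q\sigma^2/B.\tag{18}$$

For fixed $\sigma^2$ and $q\to\infty$, these imply $\xi\to\infty$ and $\xi^{-2}\mu'\mu\to0$, which is condition (37) of Ullah et al. (2014).

**Theorem 2.**

*(a) Along any sequence in $\mathcal M(\kappa,B)$ with $q\to\infty$ and $G=o(q)$, a minimizer $\hat D$ of $C_1$ satisfies*

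$$L(\hat D)\big/\inf_DL(D)\xrightarrow{p}1.\tag{19}$$

*If $G=o(\log q)$, a grid search over at most $q$ points also satisfies (19).*

*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\kappa>1$ there are $B$ and $T>1$ such that, for every $\zeta>0$ and every polynomial-time rule $\hat D$,*

$$\Pr\Big\{L(\hat D)>T\inf_DL(D)\Big\}\to1\tag{20}$$

*along some sequence in $\mathcal M(\kappa,B)$ with $q\to\infty$ and $G\le q^\zeta$. For all sufficiently large $\kappa$ one can take $T=(\log\kappa)/120$.*

*(c) Assume (H). Then the first assertion of (b) holds with $G\le(\log q)^{1+\zeta}$ in place of $G\le q^\zeta$.*

Part (a) is a standard covering argument in the tradition of Li (1986) and Beran (2014). We include it to show that the failure in (b) and (c) is purely computational.

### 4.1 Optimality of the Global Minimizer

**Proof of Theorem 2(a).** We show that the first three conditions in (18), together with $G=o(q)$, imply

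$$\sup_D\big|C_1(D)-U'U-L(D)\big|+\sup_D|L(D)-R(D)|=o_p(q\sigma^2).\tag{21}$$

Rescale so that $\sigma^2=1$ and $\operatorname{tr}Q=q$. The eigenvalues of $Q$ then lie in $[1/\kappa,\kappa]$. Put $p_j=1/(1+d_j)$. The matrix

$$S=(I+D)(Q+D)^{-1}=I-(Q-I)(Q+D)^{-1}$$

has norm at most $1+\kappa^2$. The derivative of $P$ in a direction $\dot p$ is $XS'\operatorname{diag}(\dot p)SX'$. Thus $P$ is Lipschitz on the cube $[0,1]^G$, from the maximum norm to the operator norm, with a constant depending only on $\kappa$. For fixed $\varepsilon>0$, the matrices $P(D)$ therefore have an $\varepsilon$-net of size $\exp(O(G))$.

We have the identities

$$\begin{aligned}
C_1-U'U-L&=2U'(I-P)\mu-2(U'PU-\operatorname{tr}P)+2(\hat\sigma^2-1)\operatorname{tr}P,\\
L-R&=-2U'P(I-P)\mu+(U'P^2U-\operatorname{tr}P^2).
\end{aligned}$$

The term containing $\hat\sigma^2$ is uniformly $o_p(q)$. For fixed $D$, each linear term is normal with variance at most $4Bq$. Each centered quadratic form has a matrix of rank at most $q$ and norm at most one. By the normal tail bound and the Hanson–Wright inequality (Rudelson and Vershynin (2013)), each of these terms exceeds $\varepsilon q$ in modulus with probability at most $2e^{-c'q}$, where $c'=c'(\varepsilon,B)>0$.

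A union bound covers the net, since $G=o(q)$. Moving from any $P(D)$ to the net changes these terms by $O(\varepsilon)(\|P(0)U\|^2+\mu'\mu+q)=\varepsilon\,O_p(q)$. As $\varepsilon$ is arbitrary, (21) follows. Together with the lower bound on $\xi$, it gives (19).

For the grid search, minimize $C_1$ over $p\in\{1/K,2/K,\dots,1\}^G$ with $K=\lfloor q^{1/G}\rfloor$. If $G=o(\log q)$, then $K\to\infty$. The smallest risk on the grid is then $\xi+o(q)$, and (21) again gives (19). ∎

### 4.2 Nearly Orthogonal Regressors

**Proof of the first assertion of Theorem 2(b), and of Theorem 2(c).** Use the models of Section 3.1. The groups are the $4k$ blocks and the $k$ remaining single regressors, so $G=5k$. For (b) take $N=(5k)^{2\lceil1/\zeta\rceil}$. Then $G\le q^\zeta$, $G=o(q)$, and the construction takes polynomial time. The constant $c$ of Lemma 1 does not depend on $N$, and $D_1^*$ respects the groups.

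Since $U'U=W+\|u\|^2+\|v\|^2$, equations (17) and (21) give

$$L(D)=C_1^0(D)-q+o_p(q)\tag{22}$$

uniformly over grouped $D$. By Lemma 1 and (21), $\xi\ge q/3$ for large $k$. The models thus belong to $\mathcal M(\kappa,M^2+1)$.

Along the sequence of graphs supplied by (4), equations (8) and (22) show that

$$L(\hat D)\ge\inf_DL(D)+2cq$$

with probability tending to one. Also $\inf_DL(D)\le L(0)=q+o_p(q)$. This proves (20) with $T=1+c$.

For (c), we may assume $\zeta$ is rational. Take $N=4^{\lceil(5k)^{1/(1+\zeta)}\rceil}$. Then $G\le(\log q)^{1+\zeta}$, and the whole procedure runs in time $\exp(O(k^{1/(1+\zeta)}))$. The same argument applies under (H). ∎

### 4.3 Collinear Regressors

A set of vertices is *dominating* if every vertex belongs to it or is adjacent to it. Chlebík and Chlebíková (2008) proved that, for large $\Delta$, approximating the smallest size of a dominating set within a factor $\log\Delta-O(\log\log\Delta)$ is NP-hard on graphs of degree less than $\Delta$. Covering problems have also been used for variable selection, for example by Foster, Karloff and Thaler (2015).

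**Proof of the second assertion of Theorem 2(b).** Let $\Delta$ be the largest perfect square with $\Delta^2+1\le\kappa$. Take a graph on $k$ vertices of degree less than $\Delta$. Write $g\sim i$ if $g=i$ or the two vertices are adjacent. Let $k_0\ge k/\Delta$ be the smallest size of a dominating set.

Take distinct standard basis vectors $f_i$, $f_{gi}$ for $g\sim i$, and $\bar f_{gl}$ for $1\le l\le\Delta$. Define a design $X_0$ with one group for each vertex $g$, consisting of the columns

$$f_i+\Delta^{-1/2}f_{gi}\quad(i\sim g),\qquad \Delta^{1/2}\bar f_{gl}\quad(1\le l\le\Delta).$$

Let $\sigma^2=1$, and let the mean be $\mu_0=\sum_i(\Delta^{1/2}f_i+f_{ii})$, which lies in the column space. The eigenvalues of $X_0'X_0$ lie in $[1/\Delta,\Delta+1/\Delta]$. The number $q_0$ of columns satisfies $\|\mu_0\|^2=(\Delta+1)k\le q_0\le2\Delta k$. Denote the risk in this model by $R_0$.

Set $d_g=0$ on a smallest dominating set and $d_g=\infty$ elsewhere. The variance is at most $2\Delta k_0$. For each $i$, a multiple of a retained column is within squared distance $2$ of $\Delta^{1/2}f_i+f_{ii}$, so the squared bias is at most $2k$. Hence

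$$\inf_DR_0(D)\le4\Delta k_0.\tag{23}$$

Conversely, given $D$, let $S_1=\{g:d_g\le\Delta\}$, and let $S_2$ be the set of vertices not dominated by $S_1$. Then $S_1\cup S_2$ is dominating. Each $g\in S_1$ contributes variance at least $\Delta/4$ through the columns $\Delta^{1/2}\bar f_{gl}$.

The columns involving $f_i$ form a submatrix $X_i$ whose nonzero rows meet no other column. If $i\in S_2$, all their penalties exceed $\Delta$. On those rows we then have $I-P=(I+X_iD_i^{-1}X_i')^{-1}\succeq I/3$, where $D_i$ holds the corresponding penalties. So $i$ contributes squared bias at least $\Delta/9$. It follows that

$$R_0(D)\ge(\Delta/9)\,|S_1\cup S_2|.\tag{24}$$

Now take $N=k^{2\lceil1/\zeta\rceil}$ block diagonal copies of this model, sharing the same $k$ groups, and append zero rows so that $n\ge2q$. Then $R=NR_0$, $G\le q^\zeta$ and $G=o(q)$. By (24), the model belongs to $\mathcal M(\kappa,18\Delta)$.

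For large $\kappa$, the hardness factor quoted above exceeds $(\log\kappa)/3$. By the repetition argument used for (4), there is a sequence of graphs along which the set obtained from $\hat D$ has size greater than $k_0(\log\kappa)/3$, with probability tending to one. On this event, (23) and (24) give

$$R(\hat D)/\inf_DR(D)>(\log\kappa)/108.$$

By (21), the ratio of losses differs from this ratio by a factor $1+o_p(1)$. This proves (20) with $T=(\log\kappa)/120$. ∎

## 5 Model Averaging and Marginal Likelihood

In this section $(X,Y,\sigma^2)$ is an arbitrary rational input with $X$ of rank $q$. Let $\hat\beta_S$ be the least squares estimator on the subset $S$ of regressors, padded with zeros. For weights $w_S\ge0$ summing to one, the all-subset Mallows averaging criterion is

$$C_{\rm MA}(w)=\Big\|Y-X\sum_Sw_S\hat\beta_S\Big\|^2+2\sigma^2\sum_Sw_S|S|.\tag{25}$$

Under independent priors $\beta_j\sim N(0,\sigma^2/d_j)$ with $d_j\in(0,\infty]$, minus twice the log marginal likelihood is, up to a constant,

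$$\ell(D)=\sigma^{-2}Y'(I+XD^{-1}X')^{-1}Y+\log\det(I+XD^{-1}X').\tag{26}$$

Suppose that $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$. Minimizing (25), minimizing (26), and minimizing $C_1$ or $C_2$ with $\sigma^2$ in place of $\hat\sigma^2$ all multiply $\hat\beta_j$ by the same factor,

$$\big(1-\sigma^2/(\lambda_j\hat\beta_j^2)\big)_+.$$

We now determine how far from this case (25) and (26) remain tractable.

### 5.1 Mallows Averaging over All Subsets

Every SP estimator is an average of subset estimators on the original regressors (Leamer and Chamberlain (1976)). Passing to all averages makes the criterion convex, but it does not remove the difficulty. The reason is the familiar hardness of optimizing over the pairwise moments of binary variables (Pitowsky (1991)).

**Theorem 3.** *For every $\kappa>1$ there is $c>0$ such that computing $\min_wC_{\rm MA}(w)$ to within $cq\sigma^2$ is NP-hard on inputs with $\operatorname{cond}(Q)\le\kappa$.*

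**Proof of Theorem 3.** Let $A$ be the adjacency matrix of a graph of maximum degree three, so $\|A\|\le3$. For a small rational $\varepsilon>0$, take $q=k$, $X=I+\varepsilon A$, $Y=2X^{-1}\mathbf 1$ and $\sigma^2=2$. If $\chi$ is the indicator vector of $S$, then uniformly in $S$ and in Euclidean norm,

$$\hat\beta_S=2\chi-4\varepsilon\,\chi\circ A\chi+O(\varepsilon^2\sqrt k).$$

Let $\mathrm E_w$ denote averaging with the weights $w$. Put $\pi=\mathrm E_w\chi$ and $z=\mathrm E_w[\chi\circ A\chi]$. Substitution in (25) gives

$$C_{\rm MA}=Y'Y+4\|\pi\|^2-4\,\mathbf 1'\pi+16\varepsilon(\mathbf 1-\pi)'z+8\varepsilon\pi'A\pi+O(\varepsilon^2k).$$

Write $p=\pi-\mathbf 1/2$, and use $\chi'A\chi=\mathbf 1'A\chi-\operatorname{cut}(\chi)$. Then

$$C_{\rm MA}=Y'Y-k+12\varepsilon|\mathcal E|-8\varepsilon\,\mathrm E_w\operatorname{cut}(\chi)+4\|p\|^2+O(\varepsilon\sqrt k\|p\|+\varepsilon^2k).$$

The last two terms together are at least $-O(\varepsilon^2k)$. Equal weights on the two sides of a maximum cut give $p=0$ and $\mathrm E_w\operatorname{cut}(\chi)=\mathrm{mc}$. Therefore

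$$\min_wC_{\rm MA}=Y'Y-k+12\varepsilon|\mathcal E|-8\varepsilon\,\mathrm{mc}+O(\varepsilon^2k).$$

For small fixed $\varepsilon$ and $c=\varepsilon\eta$, the result follows from (MC). ∎

### 5.2 The Threshold for Marginal Likelihood

**Theorem 4.**

*(a) Suppose $\operatorname{cond}(Q)\le2$, and let $\lambda$ be the largest eigenvalue of $Q$. For every $Y$, the function $\ell$ is convex in the variables*

$$s_j=\log(1+\lambda/d_j)\in[0,\infty).\tag{27}$$

*Every local minimum is global. A matrix $D$ with $\ell(D)\le\min\ell+\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$. The same holds for grouped penalties.*

*(b) For every $\kappa>2$ there is $c>0$ such that computing $\min_D\ell(D)$ to within $cq$, with one penalty per regressor, is NP-hard on inputs with $\operatorname{cond}(Q)\le\kappa$.*

The proof of (a) starts from the variational form of (26) used by Wipf and Nagarajan (2008). It moves curvature from the sum of squares to the penalty, as is customary for concave penalties (Zhang (2010)). The variables (27) turn the determinant into the moment generating function of a determinantal point process (see Kulesza and Taskar (2012)).

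**Proof of Theorem 4(a).** Rescale so that $\sigma^2=\lambda=1$. Then $I/2\preceq Q\preceq I$. Put $t_j=1/d_j=e^{s_j}-1$. By continuity it suffices to prove convexity where all $s_j>0$. We have

$$\ell=\min_\beta\Big\{\|Y-X\beta\|^2+\sum_j\beta_j^2/t_j\Big\}+\log\det(I+D^{-1}Q).\tag{28}$$

Since $1/t_j+1/2=1/(2\tanh(s_j/2))$, the expression in braces equals

$$\Big(\|Y-X\beta\|^2-\tfrac12\|\beta\|^2\Big)+\sum_j\frac{\beta_j^2}{2\tanh(s_j/2)}.\tag{29}$$

The first term is convex because $Q\succeq I/2$. The map $(b,v)\mapsto b^2/v$ is jointly convex and nonincreasing in $v>0$, and $\tanh(s/2)$ is concave for $s>0$. Thus (29) is jointly convex in $(\beta,s)$, and its minimum over $\beta$ is convex in $s$.

If $Q\prec I$, put $Z=Q(I-Q)^{-1}\succ0$. Expansion in principal minors gives

$$\det(I+D^{-1}Q)=\det(I-Q)\det\big(I+\operatorname{diag}(e^{s_j})Z\big)=\det(I-Q)\sum_S\det(Z_{SS})\exp\Big(\sum_{j\in S}s_j\Big).$$

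The logarithm of a positive combination of exponentials of linear functions is convex. For $Q\preceq I$, apply this to $(1-\epsilon)Q$ and let $\epsilon\to0$. Hence $\ell$ is convex. Grouping restricts $s$ to a linear subspace, which preserves convexity.

For the algorithm, observe that

$$\partial\ell/\partial d_j=\tilde\beta_j^2+[(Q+D)^{-1}]_{jj}-t_j\le2Y'Y+2-t_j.$$

Lowering every $t_j$ that exceeds $2Y'Y+2$ to that value therefore decreases $\ell$. We may thus restrict $s$ to the box $[0,\log(2Y'Y+3)]^q$. On this box, $\ell$ and its gradient are bounded by numbers of polynomial bit length and can be evaluated to any given number of digits in polynomial time. The ellipsoid method (Grötschel, Lovász and Schrijver (1988)) then gives the stated running time. ∎

**Proof of Theorem 4(b).** Choose a rational $\tau>0$ with $1/\kappa<\tau^2<1/2$. The constants in $O(\cdot)$ now depend only on $\tau$ and $\kappa$.

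We first construct a function with two separated minima. Let

$$f(x)=\inf_{t>0}\{x^2(1+1/t)+\log(1+t)\},\qquad g(x)=f(x)-(1-\tau^2)x^2.$$

The function $f$ is convex by the argument used for (29), and $g(x)\ge\tau^2x^2$. The inequality $\log(1+t)\ge t/(1+t)$ gives $f(x)\ge2|x|$. Taking $t=x$ for small $x>0$ gives

$$g(x)\le2x-(1/2-\tau^2)x^2+O(x^3).$$

Thus $g(x)/x$ tends to $2$ as $x\downarrow0$, takes values below $2$, and tends to infinity with $x$. It therefore attains a positive minimum $2b$ on $(0,\infty)$.

The function $\phi(x)=g(x)-2bx$ is continuous and nonnegative, and it grows quadratically. Its smallest zero is $0$. Denote its largest zero by $2x_0>0$. For every $\delta>0$ there is then a constant $K_\delta$ such that

$$\operatorname{dist}(x,[0,2x_0])^2\le\delta^2+K_\delta\,\phi(x)\quad\text{for all }x.\tag{30}$$

Next we construct the input. Let $A$ be the adjacency matrix of a graph of maximum degree three. Put $\Gamma=\tau I+\varepsilon A$, with a rational $\varepsilon>0$ so small that $I/\kappa\preceq\Gamma^2\preceq I$. Let $N$ be a perfect square, $q=kN$, and $V=N^{-1/2}I_k\otimes\mathbf 1_N$. Take a rational vector $h$ whose entries are within $\varepsilon^2$ of those of $b\mathbf 1+2\tau\varepsilon x_0A\mathbf 1$. This requires only four fixed rationals, one for each possible degree. Set

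$$X=I-VV'+V\Gamma V',\qquad Y=\sqrt N\,V\Gamma^{-1}h,\qquad \sigma^2=1.$$

The matrix $I-Q$ is positive semidefinite, with rank at most $k$ and norm at most $1-1/\kappa$. Hence $\operatorname{cond}(Q)\le\kappa$, and

$$\log\det(I+D^{-1}Q)-\sum_j\log(1+t_j)=\log\det\big(I-(I+D)^{-1}(I-Q)\big)\in[-k\log\kappa,\,0].$$

Let $x=N^{-1/2}V'\beta$ be the vector of block means of $\beta$. Then

$$\|Y-X\beta\|^2=Y'Y+N(x'\Gamma^2x-2h'x-\|x\|^2)+\|\beta\|^2.$$

Substitute these two expressions in (28) and minimize over each $t_j$. This produces the sum $\sum_jf(\beta_j)$. For given block means, convexity shows that this sum is smallest when $\beta$ is constant on blocks. Consequently

$$\min_D\ell=Y'Y+N\min_x\Phi(x)+O(k),\tag{31}$$

where $\Phi(x)=\sum_ig(x_i)+2\tau\varepsilon x'Ax+\varepsilon^2\|Ax\|^2-2h'x$. By the choice of $h$,

$$\Phi(x)=\sum_i\phi(x_i)+2\tau\varepsilon(x-x_0\mathbf 1)'A(x-x_0\mathbf 1)-4\tau\varepsilon x_0^2|\mathcal E|+O(\varepsilon^2)(k+\|x\|^2).\tag{32}$$

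Write $x-x_0\mathbf 1=x_0z+p$, where $z\in[-1,1]^k$ and $|p_i|=\operatorname{dist}(x_i,[0,2x_0])$. Suppose $\varepsilon\le\delta\le1$. Replacing the quadratic form in (32) by $x_0^2z'Az$ and dropping the remainder causes an error of order $\varepsilon(\delta k+\|p\|^2/\delta)$. By (30), this error is at most

$$O(\varepsilon\delta k)+O(\varepsilon K_\delta/\delta)\sum_i\phi(x_i).$$

For small $\varepsilon$ the second part is at most $\sum_i\phi(x_i)$.

The form $z'Az$ is affine in each coordinate, so its minimum on the cube is attained at a vertex and equals $2|\mathcal E|-4\,\mathrm{mc}$. This gives a lower bound for $\Phi$. Evaluating (32) at a point of $\{0,2x_0\}^k$ corresponding to a maximum cut gives a matching upper bound. Together they yield

$$\min_x\Phi(x)=-8\tau x_0^2\varepsilon\,\{\mathrm{mc}+O(\delta k)\}.\tag{33}$$

Choose $\delta$ small relative to $\eta$, then $\varepsilon$ as required above, and finally $N\ge1/(\varepsilon\delta)$. All three are constants. By (31) and (33), a value within $\varepsilon\delta q$ of $\min_D\ell$ determines $\mathrm{mc}$ to within $O(\delta k)$, and a fixed rational approximation to $x_0$ suffices for this calculation. The result follows from (MC). ∎

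## 6 Conclusions

In the orthogonal model, Mallows tuning of the SP estimator, Mallows model averaging and marginal likelihood tuning give one closed-form estimator. Under standard complexity assumptions, the first two become intractable under any bound on the condition number above one, while the third remains tractable exactly up to two. For grouped penalties, we have given a class of models on which the Mallows minimizer is asymptotically optimal and no polynomial-time choice of penalties is.

The lower bounds have three limitations. They concern worst-case designs, and in Section 5 also worst-case responses. Their constants are small when $\kappa$ is close to the threshold. Theorem 2 applies to rules that select penalties, so it leaves room for efficient estimators outside the ridge family. For such rules, with $G$ as large as a power of $q$, any optimality theorem must use more than the conditioning, signal and risk bounds in (18).
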